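# Pitch Control That Competes with Perfect Wind Preview: Sharp Orders for a Damped Rotor with Actuator Fault

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This paper determines, up to absolute constants, how much worse pitch feedback must be than the best pitch schedule chosen in hindsight. The cost is the integrated squared speed error plus a multiple of the pitch travel. The rotor is an unknown first-order nonlinear system with nonnegative damping, and its control effectiveness varies arbitrarily between known bounds whose ratio is $\kappa$. With hard pitch limits, and hindsight schedules that keep a relative reserve $2\mu$ from them, a two-state nonlinear PI law has competitive ratio $O(\kappa/\mu)$. No deterministic causal controller improves this order, even if it measures the wind and the effectiveness. Without pitch limits, the optimal deterministic order for speed feedback is $\kappa$. For input-affine rotors it then drops to $\sqrt\kappa$ if the current dynamics are known. The bounds for the PI law survive unknown time-varying faults in three second-order actuators with unconstrained commands, up to an arbitrarily small additive term. The absolute constants are large and are not optimized.*

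## 1 Introduction

Above the rated wind speed, a wind turbine (WT) holds its rotor speed by pitching its blades. Every pitch movement wears the bearings and actuators, so speed error and pitch travel must be judged together. The practical questions are how close feedback can come to the best compromise, and how much would be gained by measuring the wind or identifying faults.

In [1], a saturated PI law is placed above an adaptive actuator loop, and an $\mathcal L_2$-gain bound is derived for the rotor. However, the layers are analyzed separately, and the actuator analysis treats the pitch command and the fault as constant. Pitch travel is not bounded, although the simulations show increased pitch activity. Related fault-tolerant designs are studied in [2,3]. Their guarantees concern stability and disturbance attenuation, and do not compare the controller with what was achievable in the wind that actually occurred.

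Competitive analysis makes this comparison. In [4], the optimal competitive controller is found for known linear dynamics and quadratic costs, following results for special systems such as [5]. The value of preview in linear control is studied in [6]. However, travel is not a quadratic cost, and for it linear feedback has no finite ratio (Remark 1). Movement costs of total-variation type are treated in [7,8], but there the decision acts directly on an observed loss, with no unknown plant in between. For unknown dynamics, [9,10] give regret bounds against policy classes and mistake bounds, respectively, rather than a ratio to the hindsight optimum.

This paper treats a first-order rotor with nonnegative damping and effectiveness in a known range $[\varphi,\kappa\varphi]$. It provides (i) a speed feedback that is competitive for every wind and every horizon, (ii) an actuator loop with unconstrained commands that preserves the guarantee under time-varying faults, and (iii) matching lower bounds. The optimal deterministic ratios have the following orders.

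| Information used | Limited pitch, reserve $2\mu$ | Unlimited pitch |
|---|---|---|
| Rotor speed only | $\kappa/\mu$ | $\kappa$ |
| Also past and present dynamics | $\kappa/\mu$ | $\sqrt\kappa$ (input-affine rotors) |

Several ingredients are borrowed. Moving at a rate matched to the running loss is the balancing idea of [7,8]. Fractional-power PI laws resemble the super-twisting algorithm [11], and gain estimates for homogeneous systems are developed in [12]. The actuator loop is a funnel controller of the type in [13,14]. To my knowledge, the competitive guarantee and the orders in the table are new.

Section 2 gives notation and two lemmas, and Section 3 states the problem. Section 4 develops the controllers, and Section 5 proves the lower bounds. Section 6 checks the assumptions on the model of [1]. Sections 7 and 8 give conclusions and open questions.

## 2 Notation and Preliminary

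Write $\lceil s\rfloor^\alpha=|s|^\alpha\operatorname{sgn}s$ and $s_+=\max(s,0)$. The closed interval with endpoints $a,b$ is $\langle a,b\rangle$, and $\mathsf{sat}_I$ is the projection onto an interval $I$. Total variation is denoted by $\mathrm{TV}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The bound
$$
\big|\lceil e+n\rfloor^2-\lceil e\rfloor^2\big|\le 2|e||n|+n^2 \tag{1}
$$
is used repeatedly.

The storage functions below are built from finitely many smooth pieces. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence, along a trajectory, it suffices to check a differential inequality for each piece on its closed region.

For $(u,P,z)\in\mathbb R^3$, define
$$
M=\max(|u|,|P|),\qquad R=\max(M,|z|),\qquad G=\lceil u\rfloor^{4/3}-\lceil P\rfloor^{4/3},
$$
$$
D(s)=s-\mathsf{sat}_{\langle0,z\rangle}(s),\qquad w=\mathsf{sat}_{\langle0,4u\rangle}(2u-P),
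$$
$$
F=D(u)^2+D(P)^2+D(w)^2,\qquad h=z\lceil u\rfloor^{4/3}-\tfrac12|z|\operatorname{sgn}(P)\,G .
$$
At $P=0$, either sign may be used in $h$. Both $F$ and $h$ are even functions of $(u,P,z)$. For $u\ge0$, the derivatives $A=\frac12\partial_uF$ and $B=\frac12\partial_PF$ are as follows.

| Region | $A$ | $B$ |
|---|---|---|
| I: $P\ge2u$ | $D(u)$ | $D(P)$ |
| II: $-2u\le P\le2u$ | $D(u)+2D(w)$ | $D(P)-D(w)$ |
| III: $P\le-2u$ | $D(u)+4D(4u)$ | $D(P)$ |

**Lemma 1.** *For $u\ge0$, the following hold.*

1. *$0\le A\le17u$, $|B|\le4M$, $|\partial_zF|\le10R$, $BG\le0$, and $B^2M^{1/3}\le4|BG|$.*
2. *$u^{1/3}A(z-P)\le36|BG|$.*
3. *$h\ge-\frac32Ru^{4/3}$, and at least one of these alternatives holds:*
$$
\text{(a) } |BG|\ge\tfrac18Ru^{4/3};\qquad
\text{(b) } A\ge\tfrac u2\ \text{ and }\ P-z\ge\tfrac R4;\qquad
\text{(c) } h\ge\tfrac18Ru^{4/3}.
$$
*If $|z|<R/4$, then (a) holds unless $u/2\le P\le2u$.*

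*Proof.* The function $D$ is nondecreasing, vanishes at zero, and is 1-Lipschitz in each of $s$ and $z$. Also $|w|\le3M$, and $P-w=2(P-u)$ in region II. The table therefore gives $B(P-u)\ge0$ and $|B|\le2|u-P|$. Treating equal and opposite signs of $u$ and $P$ separately gives
$$
|G|\ge\tfrac12M^{1/3}|u-P|. \tag{2}
$$
Part 1 follows.

For part 2, by (2) it suffices to show $A(z-P)\le18|B||u-P|$ when $A>0$ and $z>P$.

- In region I, $A>0$ implies $P\ge u>z$, so this case does not occur.
- In region II, $A>0$ implies $\max(u,w)>z>P$. Thus $P<u<w$ and $D(P)\le0$. Hence $A\le3D(w)\le3|B|$ and $z-P\le w-P=2|u-P|$.
- In region III with $z\ge0$, one has $|B|=|P|\ge2u$ and $z<4u$. Hence $A\le9|B|$ and $z-P\le2|u-P|$.
- In region III with $z<0$, one has $|B|=z-P$ and $A=17u\le6|u-P|$.

For part 3, write
$$
h=zu^{4/3}+\tfrac12|z|\big(|P|^{4/3}-\operatorname{sgn}(P)u^{4/3}\big).
$$
This gives the general lower bound. It also gives $h\ge\frac12|z|u^{4/3}$ whenever $z\ge0$ or $P\le-2u$.

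In regions I and III, $|G|\ge u^{4/3}$. If $|z|<R/4$, then $|B|\ge3R/4$ and (a) holds. If $|z|\ge R/4$, then (c) holds, except possibly in region I with $z<0$, where (b) holds.

In region II, (c) holds if $z\ge R/4$. Otherwise $z_+\le M/4\le u/2$, so $A\ge u/2$. If $P\ge u/2$, then $P\ge M/2$ and (b) holds. If $P<u/2$, then
$$
G\ge\tfrac12u^{4/3},\qquad |B|\ge D(3u/2)-D(u/2)=u .
$$
This gives (a) when $R\le4u$, which includes the case $|z|<R/4$. When $R>4u$, one has $z=-R$ and $P-z\ge R/2$, so (b) holds. ∎

**Lemma 2.** *Let $X>0$ and $L=X^{-1/2}$. Suppose that $\dot e=H-\theta$ on $[t_0,t_0+L]$, where $H$ is constant and $|e(t_0)|\ge X$. Then*
$$
\mathrm{TV}_{[t_0,t_0+L]}(\theta)+\int_{t_0+L/2}^{t_0+L}e^2\,dt\ge cX^{3/2}.
$$

*Proof.* The function $e$ is within $L\,\mathrm{TV}(\theta)$ of an affine function with value $e(t_0)$ at $t_0$. By scaling and equivalence of norms, that affine function has $\mathcal L_2$ norm at least $cX\sqrt L$ on the second half of the interval. Thus $cX^{3/4}\le\|e\|_2+X^{-3/4}\mathrm{TV}(\theta)$, with the norm taken on that half. One of the two terms is at least $cX^{3/4}/2$. ∎

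## 3 Problem Formulation

### 3.1 Drive-train Dynamics

Let $x$ be the speed error and $\boldsymbol\theta=(\theta_1,\theta_2,\theta_3)$ the pitch angles. The rotor obeys
$$
\dot x=f(t,x,\boldsymbol\theta). \tag{3}
$$
The dependence on $t$ contains the wind and any aerodynamic degradation. Two settings are considered.

With *limited pitch*, each angle must stay in $[0,\bar\theta]$. For a given $0<\mu\le1/8$, set
$$
I=[\mu\bar\theta,(1-\mu)\bar\theta],\qquad I^*=[2\mu\bar\theta,(1-2\mu)\bar\theta].
$$
With *unlimited pitch*, the angles range over $\mathbb R$. In that case set $I=I^*=\mathbb R$ and $\mu=1$.

**Assumption 1.** *The function $f$ is measurable in $t$, continuously differentiable in $(x,\boldsymbol\theta)$, and bounded on bounded sets. It satisfies $\partial_xf\le0$ and $\partial_{\theta_j}f\le0$. For known $\varphi>0$ and $\kappa\ge1$, the effectiveness $b=-\sum_j\partial_{\theta_j}f$ satisfies $b\le\kappa\varphi$ everywhere and $b\ge\varphi$ for $\boldsymbol\theta\in I^3$.*

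The lower bound on $b$ corresponds to the conic condition of [1]. Nothing is assumed about the energy of the wind or the rate of change of $b$.

### 3.2 Pitch Systems and Fault Model

The actuators follow the fault model of [1], with time-varying parameters:
$$
\ddot\theta_j=-2\rho_j(t)\zeta_0\omega_{n0}\dot\theta_j+\delta_j(t)\omega_{n0}^2(\theta_{rj}-\theta_j),\qquad j=1,2,3. \tag{4}
$$

**Assumption 2.** *The faults $\delta_j,\rho_j$ are measurable with values in $(0,1]$. Each $\delta_j$ is bounded away from zero on bounded time intervals, with unknown bounds. The commands $\theta_{rj}$ are unconstrained.*

All blades start at rest at an angle $\theta_0\in I^*$, and $x(0)$ is arbitrary. Pitch is called *ideal* when (4) is omitted and the controller sets a common angle $\theta$ directly.

### 3.3 Performance Measure

For a price $\lambda>0$ of travel, the cost up to time $T$ is
$$
J_T=\int_0^Tx^2\,dt+\frac\lambda3\sum_{j=1}^3\mathrm{TV}_{[0,T]}(\theta_j).
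$$
A *reference* is a solution $x^*$ of the same equation (3), from the same initial data, driven by an absolutely continuous common angle $\theta^*(t)\in I^*$. Its cost is $J_T^*$. The infimum over all references is $\mathrm{OPT}_T$. Thus $\mathrm{OPT}_T$ has the benefit of ideal actuators, the exact model, and the entire future.

**Definition 1.** *A controller has competitive ratio at most $\Gamma$ on a class of plants if, for some constant $c_0$, all closed-loop solutions satisfy $J_T\le\Gamma\,\mathrm{OPT}_T+c_0$ for all plants in the class, all initial data, and all $T$.*

A *blind* controller is a deterministic causal map from the record of $x$ to a pitch record of locally bounded variation. An *informed* controller may also use, at time $t$, the functions $f(s,\cdot,\cdot)$ for $s\le t$. Both may depend on $\varphi,\kappa,\lambda,\mu,\bar\theta,\theta_0$. A controller is *admissible* if closed-loop solutions exist and every solution on a compact interval extends to $[0,\infty)$.

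For $k>0$, the substitution
$$
\tilde t=kt,\qquad \tilde x=x/\sqrt{\lambda k} \tag{5}
$$
turns $J_T/\lambda$ into the cost with $\lambda=1$, and it divides $b$ by $\sqrt\lambda\,k^{3/2}$. It does not change competitive ratios.

## 4 Control Development

### 4.1 High-level Layer

Set
$$
\gamma=2^{-12},\qquad \varepsilon=2^{-24}\frac\mu\kappa,\qquad k=\Big(\frac{3\kappa\varphi}{2\gamma\sqrt\lambda}\Big)^{2/3}.
$$
The high-level law is
$$
\dot P=\frac1\lambda\lceil x\rfloor^2-k\lceil P\rfloor^{4/3},\qquad
\dot p=\operatorname{Proj}_I\Big(\frac\varepsilon\lambda\lceil x\rfloor^2\Big),\qquad
\theta_d=\mathsf{sat}_I(p+P), \tag{6}
$$
with $P(0)=0$ and $p(0)=\theta_0$. The usual projection stops $p$ when it is at an endpoint of $I$ and would otherwise leave $I$. The state $P$ is a filtered proportional term, and $p$ is an integral term.

**Theorem 1.** *Under Assumption 1, with ideal pitch $\theta=\theta_d$, the blind law (6) is admissible and satisfies*
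$$
J_T\le C\,\frac\kappa\mu\,\mathrm{OPT}_T\qquad\text{for all }T\ge0 .
$$

*Proof.* Apply (5), so that $\lambda=k=1$ and $\frac32b\in[\gamma/\kappa,\gamma]$ on $I^3$. For later use, allow an extra input $d(t)$ on the right side of (3). With limited pitch, require $|d|\le\varepsilon\bar\theta/36$.

*Step 1: error dynamics.* Fix a reference, and set
$$
n=x^*,\qquad e=x-n,\qquad u=\lceil e\rfloor^{3/2},\qquad z=\theta^*-p .
$$
Then $e^2=|u|^{4/3}$. By symmetry, it suffices to consider times at which $u\ge0$. The mean value theorem and $\partial_xf\le0$ give
$$
\dot u\le-\beta u^{1/3}(\theta_d-\theta^*)+\tfrac32u^{1/3}|d|,\qquad \beta(t)\in[\gamma/\kappa,\gamma]. \tag{7}
$$
Moreover, $\dot P=G+N$, where $N=\lceil x\rfloor^2-\lceil e\rfloor^2$ is bounded by (1). Since $\theta^*\in I$, the projection and saturation satisfy
$$
|\dot p|\le\varepsilon x^2,\qquad -z\dot p\le-\varepsilon z\lceil x\rfloor^2,\qquad (\theta^*-\theta_d)_+\le(z-P)_+ . \tag{8}
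$$

*Step 2: a piecewise quadratic function.* Let
$$
Q=F+128\big(z^2+\varepsilon|zP|\big),\qquad\text{so that}\qquad R/2\le\sqrt Q\le12R .
$$
Equations (7) and (8) and Lemma 1 give
$$
A\dot u\le\tfrac12|BG|-\beta u^{1/3}A(\theta_d-\theta^*)_++CRu^{1/3}|d| .
$$
Since $|e|\le M^{2/3}$, Young's inequality and Lemma 1 give
$$
B\dot P\le-|BG|+\tfrac1{16}B^2M^{1/3}+20Mn^2\le-\tfrac34|BG|+20Rn^2 .
$$
The remaining terms satisfy
$$
\tfrac12|\partial_zF||\dot z|\le5\varepsilon Rx^2+5R|\dot\theta^*|,
$$
$$
\tfrac12\tfrac{d}{dt}\big(z^2+\varepsilon|zP|\big)\le-\varepsilon h+\tfrac32\varepsilon R|N|+\tfrac12\varepsilon^2Rx^2+2R|\dot\theta^*| .
$$
Add these estimates, using $x^2\le2e^2+2n^2$ and $192|N|\le e^2+Cn^2$. Where $Q>0$, the result is
$$
\tfrac{d}{dt}\sqrt Q\le E/\sqrt Q+C\Omega,\qquad \Omega=n^2+|\dot\theta^*|+|e|^{1/2}|d|, \tag{9}
$$
with
$$
E=-\tfrac14|BG|-\beta u^{1/3}A(\theta_d-\theta^*)_+-128\varepsilon h+12\varepsilon Re^2 .
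$$
The function $\sqrt Q$ is Lipschitz. Hence, almost everywhere on $\{Q=0\}$, both its time derivative and $e$ vanish.

*Step 3: the three alternatives.* By Lemma 1, the last two terms of $E$ sum to at most $204\varepsilon Re^2$. In particular, $E\le204\varepsilon Re^2$ always.

- Under (a), $E\le-Re^2/64$.
- Under (c), $E\le-4\varepsilon Re^2$.
- Under (b), suppose that the pitch is unlimited or that $R\le8\bar\theta$. Since $p+P-\theta^*\ge R/4$ and $\theta^*\in I^*$, one has $\theta_d-\theta^*\ge\mu R/8$. The second term of $E$ is then at most $-\gamma\mu Re^2/(16\kappa)=-256\varepsilon Re^2$.

In each of these cases,
$$
E/\sqrt Q\le-\varepsilon e^2/3. \tag{10}
$$

*Step 4: large errors with limited pitch.* Let $V=\sqrt Q+U$, where $U=0$ for unlimited pitch and $U=(u^2-16\bar\theta^2)_+/\bar\theta$ for limited pitch. In the latter case, $|z|\le\bar\theta$.

Suppose $u\le4\bar\theta$. Then $\dot U=0$ almost everywhere. If $R>8\bar\theta$, then $|P|>2u$ and $|z|<R/4$, so (a) holds. Thus (10) holds for every value of $R$.

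Suppose $u>4\bar\theta$. Then $|z|<R/4$, and (7) gives
$$
\dot U\le-2\beta e^2(\theta_d-\theta^*)/\bar\theta+\varepsilon e^2/12 .
$$
If (a) holds, the first term is at most $2\gamma e^2=e^2/2048$, while $E/\sqrt Q\le-e^2/768$. Otherwise, Lemma 1 gives $P\ge u/2>\bar\theta$, so $\theta_d-\theta^*\ge\mu\bar\theta$. The first term is then at most $-2^{13}\varepsilon e^2$, while $E/\sqrt Q\le408\varepsilon e^2$.

Consequently, $\dot V\le-\varepsilon e^2/4+C\Omega$ in all cases. Young's inequality yields
$$
\dot V\le-\frac\varepsilon6e^2+C\big(n^2+|\dot\theta^*|+\varepsilon^{-1/3}|d|^{4/3}\big). \tag{11}
$$

*Step 5: travel.* From $\frac d{dt}|P|\le x^2-|P|^{4/3}$, one obtains $\int|P|^{4/3}\le\int x^2$. Hence $\mathrm{TV}(\theta_d)\le3\int x^2$. Since $V(0)=0$, integrating (11) gives
$$
\int_0^Tx^2\,dt+\mathrm{TV}_{[0,T]}(\theta_d)\le\frac C\varepsilon\Big(J_T^*+\varepsilon^{-1/3}\int_0^T|d|^{4/3}dt\Big). \tag{12}
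$$
Setting $d=0$ and taking the infimum over references proves the estimate.

Finally, (12) with $\theta^*\equiv\theta_0$ bounds $P$ and $p$ on bounded intervals. The inequality $\frac d{dt}|x|\le|f(t,0,\boldsymbol\theta)|$ then bounds $x$, so solutions are global. ∎

The theorem controls the two objectives separately as well. If a reference achieves integrated squared error $E_0>0$ and travel $L_0>0$, then the choice $\lambda=E_0/L_0$ achieves both within a factor $2C\kappa/\mu$.

### 4.2 Low-level Layer

The actuator loop must follow a moving command without multiplying its travel. As in [1], it measures $\theta_j$ and $\dot\theta_j$. Let $\psi(t)=\eta\exp(-t)$ with $\eta>0$, and let $\Phi(s)=s/(1-s^2)$ for $|s|<1$. Define
$$
q_j=\theta_j-\theta_d,\qquad v_j=\dot\theta_j+\Phi(q_j/\psi),\qquad \theta_{rj}=\theta_j-\Phi(v_j/\psi). \tag{13}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. If the pitch is limited, take $\eta\le\varepsilon\bar\theta$. Then the solutions of (3), (4), (6), and (13) exist for all time, have locally bounded commands, respect the pitch limits, and satisfy*
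$$
J_T\le C\,\frac\kappa\mu\,\mathrm{OPT}_T+C_1(\eta+\eta^{4/3})\qquad\text{for all }T\ge0 .
$$
*The constant $C_1$ depends only on $\varphi,\kappa,\lambda,\mu$.*

*Proof.* Initially $q_j=v_j=0$. Consider a maximal solution on $[0,t_1)$ in the domain $|q_j|,|v_j|<\psi$. With limited pitch, $\theta_d\in I$ and $\eta\le\mu\bar\theta$ imply $\theta_j\in[0,\bar\theta]$.

The difference between $f$ at the actual angles and $f$ at the common angle $\theta_d$ is at most $\kappa\varphi\psi$ in magnitude. In the units of the preceding proof, this difference is an input $d$ with $|d|\le\gamma\psi$. It meets the requirement imposed there, so (12) holds for $T<t_1$.

Suppose $t_1<\infty$. As above, $P$, $p$, and $x$ are bounded, so $\theta_d$ is Lipschitz. The variable $s_j=q_j/\psi$ satisfies
$$
\psi\dot s_j=-\Phi(s_j)+v_j-\dot\theta_d+q_j .
$$
The last three terms are bounded. Hence $s_j$ stays in a compact subset of $(-1,1)$, and both $\dot\theta_j$ and $\frac d{dt}\Phi(s_j)$ are bounded. By (4), the variable $\sigma_j=v_j/\psi$ then satisfies
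$$
\psi\dot\sigma_j=-\delta_j\omega_{n0}^2\Phi(\sigma_j)+\text{bounded terms}.
$$
Since $\delta_j$ has a positive lower bound on $[0,t_1]$, $\sigma_j$ also stays in a compact subset of $(-1,1)$. The solution can therefore be continued, which is a contradiction. The same bounds show that the commands are locally bounded.

For the travel, note that
$$
\tfrac d{dt}|q_j|\le-|\Phi(s_j)|+|v_j|+|\dot\theta_d|,\qquad \int_0^\infty|v_j|\,dt\le\eta .
$$
Integrating and using $\dot\theta_j=v_j-\Phi(s_j)$ gives $\mathrm{TV}(\theta_j)\le\mathrm{TV}(\theta_d)+2\eta$. Together with (12), this proves the estimate. ∎

### 4.3 Control with Known Current Dynamics

Consider unlimited ideal pitch and an input-affine rotor
$$
\dot x=g(t,x)-b(t)\theta \tag{14}
$$
satisfying Assumption 1. Use (5) to set $\lambda=\varphi=1$. An informed controller can simulate a copy of the rotor and stabilize it with an injection that costs no travel:
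$$
\dot\xi=g(t,\xi)-bp-\sqrt b\,\lceil\xi\rfloor^{3/2},\qquad
\dot p=\tfrac14\sqrt{b/\kappa}\,\lceil\xi\rfloor^2,\qquad
\theta=p+\lceil x-\xi\rfloor^{3/2}. \tag{15}
$$
Here $\xi(0)=x(0)$ and $p(0)=\theta_0$.

**Theorem 3.** *For the plants (14) under Assumption 1, with unlimited ideal pitch, the informed law (15) is admissible and satisfies $J_T\le C\sqrt\kappa\,\mathrm{OPT}_T$ for all $T$.*

*Proof.* Fix a reference, and set $n=x^*$, $e=\xi-n$, $u=\lceil e\rfloor^{3/2}$, and $Z=2\sqrt\kappa(\theta^*-p)$. Let $r=\sqrt b\,(|e||n|+n^2)$ and $s=\frac12\sqrt{b/\kappa}\le\frac12$. For $u\ge0$, the bounds (1) and $|\lceil\xi\rfloor^{3/2}-u|\le\frac32(|e|+|n|)^{1/2}|n|$ give
$$
\dot u\le\tfrac32\sqrt b\,u^{1/3}(sZ-u)+Cr,\qquad
\big|\dot Z+\tfrac12\sqrt b\,e^2\big|\le Cr+2\sqrt\kappa|\dot\theta^*| .
$$
Take $W=\max(|u|,|Z|,|u-Z|)$. It equals $Z$ when $Z\ge u$, equals $u$ when $0\le Z\le u$, and equals $u-Z$ when $Z\le0$. In each case,
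$$
\dot W\le-\tfrac12\sqrt b\,e^2+Cr+2\sqrt\kappa|\dot\theta^*|
\le-\tfrac14\sqrt b\,e^2+C\sqrt\kappa\,(n^2+|\dot\theta^*|).
$$
The case $u\le0$ is symmetric. Since $W(0)=0$,
$$
S:=\int_0^T\sqrt b\,\xi^2\,dt\le C\sqrt\kappa\,J_T^* .
$$

Next let $v=x-\xi$. Monotonicity of $g$, Young's inequality, and $b\ge1$ give
$$
\tfrac d{dt}|v|^{3/2}\le-\tfrac32bv^2+\tfrac32\sqrt b\,|v|^{1/2}|\xi|^{3/2}\le-\tfrac98bv^2+\tfrac98\sqrt b\,\xi^2 .
$$
Since $v(0)=0$, it follows that $\int v^2\le S$ and that the total increase of $|v|^{3/2}$ is at most $9S/8$. Hence $\mathrm{TV}(\lceil v\rfloor^{3/2})\le9S/4$. Also $\mathrm{TV}(p)\le S/4$ and $\int x^2\le4S$. Therefore $J_T\le7S$. The bounds on $W$ and $v$ exclude finite escape. ∎

## 5 Performance Limits

The lower bounds need only the plants
$$
\dot x=\nu(t)-b(t)\theta,\qquad b(t)\in[\varphi,\kappa\varphi], \tag{16}
$$
with locally bounded wind term $\nu$. They are stated for ideal pitch. They also apply with actuators: regard healthy actuators as part of the controller, and let $\theta$ be the mean angle, whose travel is at most the mean travel.

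**Theorem 4.** *On the plants (16), every admissible deterministic controller has competitive ratio at least*

1. *$c\kappa/\mu$ if the pitch is limited, even if the controller is informed;*
2. *$c\sqrt\kappa$ if the pitch is unlimited, even if the controller is informed;*
3. *$c\kappa$ if the pitch is unlimited and the controller is blind.*

*Proof.* Set $\lambda=\varphi=1$ and $x(0)=0$. Measure the pitch from $\theta_0$, absorbing the offset in $\nu$. With limited pitch, take $\theta_0$ at the middle of the range.

*Parts 1 and 2.* Fix $X,H>0$. Let $b=\kappa$ and $\nu=0$ up to time $t_0=X/(\kappa H)$. Suppose $x(t_0)\ge0$; otherwise reverse all signs below. After $t_0$, let $b=1$ and $\nu=H$, and add a gust of height $X/\tau$ on $(t_0,t_0+\tau]$, where $\tau\le t_0$ is small.

The schedule $\theta^*=H$ reaches $x^*(t_0)=-X$, and $x^*=0$ after the gust. Its initial jump can be approximated by ramps, so
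$$
\mathrm{OPT}_T\le H+\frac{X^3}{\kappa H}\qquad\text{for all }T. \tag{17}
$$
The difference $e=x-x^*$ satisfies $e(t_0)\ge X$, and $\dot e=H-\theta$ for $t>t_0$.

With limited pitch, take $H=(\frac12-2\mu)\bar\theta\ge\bar\theta/4$. Then $\dot e\ge-2\mu\bar\theta$. For small $\tau$ and large $T$, this gives $J_T\ge X^3/(7\mu\bar\theta)$. Comparing with (17) and letting $X\to\infty$ proves part 1.

With unlimited pitch, take $H=X^{3/2}/\sqrt\kappa$ and $\tau\le X^{-1/2}/2$. Lemma 2 gives $J_T\ge cX^{3/2}$ for large $T$, while $\mathrm{OPT}_T\le2X^{3/2}/\sqrt\kappa$. Letting $X\to\infty$ proves part 2.

*Part 3.* By part 2, assume $\kappa\ge32$. Put $\Gamma=2^{-17}\kappa$.

Consider an auxiliary game that starts from $x(0)=X\ne0$, with no charge for the initial pitch. A *play* consists of $\nu$, $b$, and a closed-loop solution on some $[0,T]$, such that $n(t)=\int_0^t\nu$ vanishes at $T$. Its payoff is $J_T-\Gamma\int_0^Tn^2$.

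Let $\mathcal S(X)$ be the infimum, over admissible blind controllers, of the supremum of the payoff over plays. Scaling $(x,t,\theta)$ by $(a,a^{-1/2},a^{3/2})$ and reflecting shows that $\mathcal S(X)=s|X|^{3/2}$. Lemma 2, applied with $\nu=0$ and $b=1$, gives $s>0$. The main step is to show that $s=\infty$.

Suppose $s<\infty$. Choose a controller for $X=1$ against which every payoff is at most $2s$. Run it with $\nu=0$ and $b=1$. Then $\int_0^\infty x^2\le2s$, so $x$ reaches $1/2$ by time $8s$.

Let $m$ be the integer part of $\kappa/16$, so that $m\ge\kappa/32$. Divide $[1/2,1]$ into $m$ equal bands. The first hitting times of the two ends of some band differ by at most $8s/m$. Let $t_2$ be the first hitting time of its lower end, and let $t_1$ be the last earlier visit to its upper end. Then $x$ stays in that band on $[t_1,t_2]$.

On this interval, change the plant to $b=\kappa$ and $\nu=(\kappa-1)\theta$, where $\theta$ is the pitch in the run just described. The record of $x$ is unchanged, so a blind controller acts exactly as before. However, now $n(t)=(\kappa-1)(x(t_1)-x(t))$ on $[t_1,t_2]$. Therefore
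$$
0\le n\le16,\qquad n(t_2)\ge7,\qquad \Gamma\int_0^{t_2}n^2\,dt\le s/2 .
$$
In particular, $e=x-n$ satisfies $e(t_2)\le-6$.

Next take $b=1$ and $\nu=-n(t_2)/\tau$ for a short time $\tau$. This returns $n$ to zero and adds at most $256\tau$ to $\int n^2$. During this time, $\dot e=-\theta$.

If $\int_{t_2}^{t_2+\tau}|\theta|\ge4$, the travel is at least $4/\tau-|\theta(t_2)|$. The payoff then exceeds $2s$ for small $\tau$.

Otherwise, $x(t_2+\tau)\le-2$. The continuation of the controller is itself an admissible blind controller. Thus the play can be extended to gain any amount less than $2^{3/2}s$. The supremum of the total payoff is at least
$$
2^{3/2}s-s/2-256\,\Gamma\tau,
$$
which again exceeds $2s$ for small $\tau$. This contradiction proves $s=\infty$.

Finally, take any blind controller with a finite ratio, and run the opening used for parts 1 and 2 with $X=H=1$. If $x(t_0+\tau)=0$ for every small $\tau$, the travel would be unbounded as $\tau\to0$, contrary to (17). So for some $\tau$, the gust ends with $x\ne0$, $x^*=0$, and $\theta^*$ constant.

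From that time, measure the pitch from $\theta^*$ and start the auxiliary game. Holding $\theta^*$ fixed gives $x^*=n$. Since $s=\infty$, the quantity $J_T-\Gamma\,\mathrm{OPT}_T$ is unbounded above. ∎

**Remark 1.** No stabilizing linear time-invariant controller has a finite ratio, and neither does the saturated PI law of [1]. Take (16) with constant $b$, pitch measured from $\theta_0$, and $\nu=\alpha\sin\omega t$. Choose $\omega>0$ so that the closed-loop pitch response is nonzero. For small $\alpha$ there is no saturation, and the travel grows in proportion to $\alpha T$. Leaving the pitch fixed costs $O(\alpha^2T)$. Letting $T\to\infty$ and then $\alpha\to0$ proves the claim.

## 6 Numerical Example

The assumptions are now checked analytically for the 5 MW model of [1]; no simulations are reported. With rotor speed $\omega_r$, wind speed $\nu$, and inertia $J_r$, that model is
$$
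J_r\omega_r\dot\omega_r=c_a\nu^3\Big(\frac\nu{\omega_r}-p_1-\frac{p_3}3\|\boldsymbol\theta\|^2\Big)\exp\Big(-p_2\frac\nu{\omega_r}\Big)-P_0,
$$
where $p_1=5.4148$, $p_2=0.0682$, and $c_a,p_3,P_0>0$. Use $x=(\omega_r^2-\omega_{r0}^2)/(2\omega_{r0})$, which agrees with $\omega_r-\omega_{r0}$ to first order at the rated speed $\omega_{r0}$.

Differentiation shows that $\partial_xf\le0$ whenever $\nu/\omega_r\le p_1+1/p_2\approx20.08$. The effectiveness is proportional to $\nu^3\exp(-p_2\nu/\omega_r)\sum_j\theta_j$. Thus, on the envelope $11.4\le\nu\le25$ and $0<\nu/\omega_r\le20$ (SI units), the inequalities of Assumption 1 hold for limited pitch with
$$
\kappa=\frac{(25/11.4)^3\exp(20p_2)}{\mu}<\frac{42}\mu .
$$

The proof of (12) uses these inequalities only at speeds between $x$ and $x^*$. The cost comparison with a reference therefore holds for this model as long as both trajectories remain in the envelope. Invariance of the envelope is not claimed.

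## 7 Conclusion

For a first-order rotor with nonnegative damping and a known effectiveness range, a two-state speed feedback attains the optimal order of the deterministic competitive ratio for squared error plus pitch travel. With hard pitch limits, perfect causal knowledge of the wind and the faults cannot improve that order. Without limits, such knowledge improves it from $\kappa$ to $\sqrt\kappa$ for input-affine rotors. Faults in the second-order actuators add an arbitrarily small cost, provided that their commands are unconstrained.

## 8 Future Work

The gains in (6) were chosen to keep the proof short and are too conservative for tuning. Practical constants remain to be found. Other open questions are the optimal ratio under pitch-rate limits, the cost of not knowing $\varphi$, and whether randomization helps a blind controller.
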